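\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\Box$\medskip}
\newcommand{\nm}[1]{\textbf{(#1)}}
\newcommand{\Bmod}{\mathcal{B}_{mod}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\col}{\mathit{col}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Down}{\mathit{Down}}

\title{A Constant-or-Linear Dichotomy\\ for PLTL Verification by Fair Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chouali, Julliand, Masson and Bellegarde verify a PLTL property of a finite
system at some level of a top-down development, one part of that level at a
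time. The levels carry fairness assumptions and are glued by functions on
states. We determine how small the level can be when the concrete system is
fixed and the gluing preserves the atomic propositions of the property.

Call a property \emph{tame} if, on every finite system where it holds almost
surely, it holds on every transition-fair execution. Tameness of
$\omega$-regular properties is decidable, and it yields a dichotomy. If $P$ is
tame, every system that satisfies $P$ under Streett fairness on transitions has
an abstraction of the same kind that satisfies $P$ and whose number of states
is bounded in terms of $P$ alone. Otherwise, there are systems with
$\Theta(n)$ states that satisfy $P$ without fairness, and whose abstractions
need $\Omega(n)$ states to satisfy $P$, even with arbitrary Muller fairness.

For the non-tame properties of the class $\Bmod$, partitioning does not help.
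When the exits of a part are closed by \texttt{Skip} loops, every successful
verification by parts, at any level, uses a part with $\Omega(n)$ states. This
already happens for a next-free property whose negation has a three-state
automaton.

\ \\
\noindent\textbf{keywords.}~Refinement, fair abstraction, partitioned model
checking, lower bounds, transition fairness.
\end{abstract}

\section{Motivations}

The method of Chouali, Julliand, Masson and Bellegarde~\cite{CJMB} has two ways
of keeping a large system out of memory. A property may be checked on a small
abstract level and inherited through fair refinement. If it belongs to their
class $\Bmod$, it may also be checked on each part of a level separately. In
their experiments, every true property that failed by parts belonged to an
earlier level, and they ask how these two kinds of properties are
related~\cite[Section~7.1]{CJMB}. They also propose to relax the conditions
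imposed on fairness constraints.

This raises the question of what the method could achieve at best. Fix a
concrete system and a property that it satisfies. Let the designer choose the
abstract levels, the gluing functions, the abstract fairness and the parts. Can
the piece that must be model checked always be made small?

\subsection{Our Propositions}

The answer depends on a condition that mentions neither refinement nor parts. A
property is \emph{tame} if, whenever a random execution of a finite system
satisfies it with probability one, so does every execution that is strongly
fair to each transition. We consider finite systems, and abstractions given by
a function on states that preserves the atomic propositions of the property. No
auxiliary variable is added to the concrete system. For every $\omega$-regular
property $P$, we prove the following.

\begin{itemize}
\item If $P$ is tame, abstractions with a bounded number of states always
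suffice. Here both levels may use general Streett constraints on transitions.
For $\Bmod$, the bound is $|\Sigma|\,2^{k-1}$, where $\Sigma$ is the alphabet
and $k$ the number of states of the automaton. This is optimal up to the factor
$|\Sigma|$.

\item If $P$ is not tame, some correct systems of out-degree at most two cannot
be compressed by more than a constant factor, whatever Muller condition serves
as abstract fairness. So no property has an intermediate worst case such as
$\log n$ or $\sqrt n$.

\item If $P$ is in $\Bmod$ and is not tame, the linear bound applies to the
largest part of every successful verification by parts, at every level. Parts
may overlap, and their exits carry \texttt{Skip} loops.

\item It is decidable which case holds.
\end{itemize}

For stutter-invariant properties, the lower bounds also cover the hiding of
actions. The specification patterns used in~\cite{CJMB} are all tame, but the
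stutter-invariant $\Bmod$ property
\[
P_{\mathit{tr}}=\Box\Diamond\bigl(\mathit{begin}\wedge(\neg\mathit{abort}\
\mathcal U\ \mathit{commit})\bigr)
\]
is not. On some systems it can neither be inherited from a small level nor be
verified on small parts.

\subsection{Related Works}

Verification by parts originates in~\cite{MMJ}. It was extended to fairness
in~\cite{CJMB} and to a larger class of properties in~\cite{JMO}. These works
seek sufficient conditions for soundness. We are concerned with the size of
what must be checked.

Abadi and Lamport~\cite{AL} showed that a refinement mapping into a
\emph{given} specification may exist only after auxiliary variables are added.
In our setting the abstract system is free, the identity always works, and the
issue is size. Kesten and Pnueli~\cite{KP} observed that plain finitary
abstraction can be inadequate for liveness, and made it complete by augmenting
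the concrete system with a monitor. Bo\v{s}na\v{c}ki, Ioustinova and
Sidorova~\cite{BIS} use abstract fairness to remove spurious traces. Dams and
Namjoshi~\cite{DN} study the existence of finite abstractions for branching
time. These are completeness and incompleteness results for whole frameworks,
or techniques for particular abstractions. Our theorem decides, property by
property, whether augmentation is needed for a bounded abstraction, and gives
the cost of doing without it.

Transition fairness is studied in~\cite{ABK}. It is known to be weaker than
probabilistic fairness for general temporal properties~\cite{VV,ADR};
see~\cite{UW} for a related gap, which is closed by adding state information.
It is also known to be as strong for formulas that use only $\Box$ and
$\Diamond$~\cite{ZPK,VV}. Thus tame and non-tame properties were both known to
exist. We know of no earlier link between this distinction and the size of
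abstractions.

\mbox{}\par\textsl{Paper Organization.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:ref} defines
abstractions and tameness, and states the dichotomy. Its two halves are proved
in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:parts} treats
verification by parts, Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fair transition systems}

We fix a finite alphabet $\Sigma$, whose letters are the possible valuations of
the atomic propositions of interest. A \emph{property} is an $\omega$-regular
set $P\subseteq\Sigma^\omega$. Every PLTL formula defines one.

\begin{definition}\nm{Transition system}
A transition system has a finite set of states, a nonempty set of initial
states, a finite set of transitions $s\stackrel{a}{\to}s'$ named by actions,
and a labelling $L$ of the states by letters of $\Sigma$. Every state is
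reachable and has a successor.
\end{definition}

The \emph{word} of a path is the sequence of the labels of its states. The
length $|\pi|$ of a path $\pi$ is its number of transitions. An
\emph{execution} is an infinite path from an initial state. A \emph{loop} is a
nonempty set of transitions forming a strongly connected graph. The transitions
taken infinitely often by an infinite path $\sigma$ form a loop $\Inf(\sigma)$.

\begin{definition}\nm{Fair transition system}
A fair transition system is a transition system with a family of loops, called
\emph{fair}. A \emph{computation} is an execution $\sigma$ such that
$\Inf(\sigma)$ is fair. The system \emph{satisfies} $P$ if the words of all its
computations are in $P$. It is a \emph{Streett system} if the union of two fair
loops with a common state is always fair. It is \emph{without fairness} if all
its loops are fair.
\end{definition}

An arbitrary family of loops is a Muller condition on transitions. In a Streett
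system, every connected union of fair loops is fair. The name is justified by a
classical fact (see~\cite{Zie}). A \emph{Streett constraint} is a pair $(U,V)$
of sets of transitions, and a loop obeys it if it meets $V$ whenever it meets
$U$.

\begin{property}
A system is a Streett system if and only if its fair loops are those that obey
some finite set of Streett constraints.
\end{property}

\begin{proof}
Obeying a constraint is preserved by unions. Conversely, let $E$ be an unfair
loop of a Streett system. The maximal fair loops inside $E$ have pairwise
disjoint sets of states. As $E$ is connected and unfair, some $e\in E$ lies on
none of them. Let $V$ be the complement of $E$. Every fair loop obeys
$(\{e\},V)$, and $E$ does not.
\end{proof}

A fairness constraint $F$ of~\cite{CJMB} is the Streett constraint $(U,F)$,
where $U$ consists of the transitions that have the same source as some
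transition of $F$.

\subsection{B\"uchi automata and the class $\Bmod$}

We use the following form of~\cite[Definition~4.3]{CJMB}, in which useless
states are removed and the empty property is left aside.

\begin{definition}\nm{Class $\Bmod$}
A B\"uchi automaton with initial state $q_0$ is in $\Bmod$ if
\begin{enumerate}
\item $q_0$ is not accepting and has a loop on every letter,
\item every transition from a state other than $q_0$ leads to an accepting
state,
\item a letter that can be read on a transition into an accepting state can
also be read on a transition out of that state.
\end{enumerate}
A property $P$ is in $\Bmod$ if such an automaton recognizes its complement.
\end{definition}

An infinite run of such an automaton is accepting exactly when it leaves $q_0$.
The next fact is the core of the proof of~\cite[Theorem~4.4]{CJMB}.

\begin{property}\label{prop:cut}
Let $P$ be in $\Bmod$ and let $\lambda=\lambda_0\lambda_1\cdots\notin P$. There
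is an index $j$ such that, for all $z\in\Sigma^*$ and all $i>j$, neither
$z\lambda_j\lambda_{j+1}\cdots$ nor
$z\lambda_j\cdots\lambda_i\lambda_i^\omega$ is in $P$.
\end{property}

\begin{proof}
Let an accepting run on $\lambda$ leave $q_0$ when reading $\lambda_j$. The
word $z$ can be read on the loop of $q_0$. After reading $\lambda_i$ with
$i>j$, the run is in an accepting state. By Conditions~2 and~3, it can go on
reading $\lambda_i$ forever.
\end{proof}

\subsection{Parity automata and random executions}

We fix a complete deterministic parity automaton $D$ for $P$, with $N$ states
and transition function $\delta$. Each state has a priority. A word is accepted
if the largest priority seen infinitely often is even.

For a system or a loop $G$, the product $G\times D$ has an edge
$(s,q)\to(s',\delta(q,L(s')))$ for each transition $s\to s'$ and each state $q$
of $D$. The pair $(s,q)$ has the priority of $q$. In a system, it is
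\emph{reachable} if $D$ reaches $q$ on the word of some path from an initial
state to $s$. A set of pairs is \emph{closed} if no edge leaves it. A
\emph{bottom component} is a closed strongly connected component, and its
\emph{top priority} is the largest priority in it. If $E$ is a loop, the edges
of any bottom component of $E\times D$ project onto all of $E$, because $D$ is
complete.

A \emph{random execution} chooses its initial state, and then each transition,
uniformly. Almost surely, it enters a bottom component of $G\times D$ and
visits all its pairs infinitely often (see~\cite{CY}). Hence \emph{$P$ holds
almost surely on $G$ if and only if every reachable bottom component of
$G\times D$ has an even top priority}. Also, a random walk in a loop almost
surely traverses each finite path of that loop infinitely often.

\section{Refinement and Tame Properties}\label{sec:ref}

\subsection{Abstractions}

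\begin{definition}\nm{Abstraction}\label{def:abs}
A fair transition system $A$ is an abstraction of a fair transition system $T$
if there is a function $h$ from the states of $T$ to those of $A$ such that
\begin{enumerate}
\item $h$ preserves labels and maps initial states to initial states,
\item $h(s)\stackrel{a}{\to}h(s')$ is a transition of $A$ whenever
$s\stackrel{a}{\to}s'$ is a transition of $T$,
\item the image $h(E)$ of every fair loop $E$ is fair.
\end{enumerate}
\end{definition}

If $A$ satisfies $P$, so does $T$. Abstractions compose, so the definition
covers any number of refinement steps.

\begin{remark}\label{rem:hide}
The fair refinement of~\cite[Definitions~3.3 and~3.5]{CJMB} glues states by a
function and maps computations to computations. When it preserves labels and
hides no action, it is an instance of Definition~\ref{def:abs}.

Hidden actions are erased at the abstract level. We can restore them as
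self-loops on all abstract states, and call a loop fair when its other
transitions form a fair loop. This gives an abstraction with the same states,
and changes words only by stuttering. So our lower bounds cover hiding whenever
$P$ is stutter-invariant. For other properties, erasing steps need not preserve
$P$.
\end{remark}

\subsection{The dichotomy}

An execution is \emph{transition-fair} if it takes infinitely often every
transition whose source it visits infinitely often.

\begin{definition}\nm{Tame property}
A \emph{witness} against $P$ is a transition system on which $P$ holds almost
surely, and which has a transition-fair execution violating $P$. The property
$P$ is \emph{tame} if there is no witness against it.
\end{definition}

\begin{theorem}\label{th:main}
Let $P$ be an $\omega$-regular property.
\begin{enumerate}
\item Suppose that $P$ is tame. Every Streett system that satisfies $P$ has a
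Streett abstraction that satisfies $P$ and has at most
$|\Sigma|\,2^{N+N^2 2^N}$ states. If the complement of $P$ has a $k$-state
automaton in $\Bmod$, then $|\Sigma|\,2^{k-1}$ states suffice.

\item Suppose that $P$ is not tame. There are $\varepsilon>0$ and, for all
large $n$, a system $T_n$ without fairness, with $\Theta(n)$ states and
out-degree at most two, that satisfies $P$ and has the following feature.
However its transitions are named, every abstraction of $T_n$ that satisfies
$P$, Streett or not, has at least $\varepsilon n$ states.
\end{enumerate}
\end{theorem}

The second bound is optimal up to a constant factor, since every system is an
abstraction of itself.

\subsection{Deciding tameness}

We first put witnesses in a convenient form.

\begin{lemma}\label{lem:witness}
Let $G$ be a witness against $P$. There are a loop $E$ that contains all
transitions out of its states, a state $s^*$ of $E$, a nonempty path $\pi$ from
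an initial state to $s^*$, and nonempty closed paths $\gamma$ and $u$ at $s^*$
such that
\begin{enumerate}
\item $\gamma$ uses every transition of $E$, and $\pi\gamma^\omega$ violates
$P$,
\item every execution of $G$ that traverses $u$ infinitely often satisfies $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be a transition-fair execution violating $P$, and let
$E=\Inf(\sigma)$. From some point on, the run of $\sigma$ in $G\times D$ uses
only edges that it uses infinitely often. After that point, choose a segment
that uses all these edges and goes from a pair $(s^*,q^*)$ back to itself. Let
$\gamma$ be its projection and $\pi$ the prefix before it. This gives~1.

Let $(s^*,q_1),\dots,(s^*,q_r)$ be the reachable pairs above $s^*$. Choose
nonempty closed paths $u_1,\dots,u_r$ at $s^*$ in turn. Starting from the pair
to which $u_1\cdots u_{j-1}$ leads $(s^*,q_j)$, the path $u_j$ enters a bottom
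component, visits its top priority, and returns above $s^*$. Put
$u=u_1\cdots u_r$. After one traversal of $u$, any execution is in a reachable
bottom component. It sees the top priority of that component, which is even, in
each later traversal. This gives~2.
\end{proof}

\begin{theorem}\label{th:dec}
If $P$ is not tame, it has a witness with at most $N+|\Sigma|(N+2)^N$ states
and a single action name. Hence tameness is decidable.
\end{theorem}

\begin{proof}
Take $E$ and $(s^*,q^*)$ from the previous proof. Choose a word $z$ of length
less than $N$ such that $D$ reaches $q^*$ on $zL(s^*)$. A fresh path spelling
$z$, followed by $E$ entered at $s^*$, is again a witness.

In this witness, define $\kappa_s(q)$ for each state $s$ of $E$ as follows. It
is ``unreachable'' if $(s,q)$ is not reachable. It is ``transient'' if $(s,q)$
is reachable and in no bottom component. Otherwise it is the top priority of
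the bottom component of $(s,q)$. Identify the states of $E$ that have the same
$(L(s),\kappa_s)$, and forget the action names. The result has the announced
size, and the violating execution remains transition-fair.

In the new product, the pairs not marked ``unreachable'' form a closed set that
contains the image of $(s^*,q^*)$. From each of them, one can reach a pair
marked by an even priority. The pairs marked $i$ form a closed set with
priorities at most $i$, and each of them can reach a pair of priority $i$. So
every reachable bottom component has an even top priority, and we have a
witness.

Finally, both conditions on a witness are decidable for a given system. The
first is a test on bottom components. The second is an emptiness test for an
$\omega$-automaton.
\end{proof}

\section{Bounded Abstractions for Tame Properties}\label{sec:upper}

This section proves Theorem~\ref{th:main}(1). Tameness is used only through the
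next lemma.

\begin{lemma}\label{lem:tame}
Let $P$ be tame. Suppose that an execution $\sigma$ of some system violates
$P$, and let $F=\Inf(\sigma)$. Then some prefix of $\sigma$ that ends on $F$,
followed by a random walk in $F$, violates $P$ with positive probability.
\end{lemma}

\begin{proof}
Take a prefix after which $\sigma$ stays in $F$. Consider the system made of a
fresh copy of that prefix followed by $F$. There $\sigma$ is transition-fair.
As this system is not a witness, $P$ does not hold almost surely on it.
\end{proof}

\subsection{Properties of $\Bmod$}

\begin{lemma}\label{lem:bmod}
Let $P$ be tame, and let its complement be recognized by a $k$-state automaton
$\mathcal B\in\Bmod$. Every fair transition system $T$ that satisfies $P$ has a
Streett abstraction that satisfies $P$ and has at most $|\Sigma|\,2^{k-1}$
states.
\end{lemma}

\begin{proof}
Let $X(s)$ be the set of states that $\mathcal B$ can reach on the words of the
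paths from an initial state to $s$. It contains $q_0$. Let $A$ be the quotient
of $T$ by $h(s)=(L(s),X(s))$. By induction on paths, every state that
$\mathcal B$ can reach on the word of a path of $A$ from an initial state to
$h(s)$ is in $X(s)$. Call a loop of $A$ fair if it contains the image of a fair
loop of $T$. Then $A$ is a Streett abstraction of the required size.

Let $F\supseteq h(E)$ be a loop, with $E$ fair. Let $\rho$ be a closed path, at
some state $s$, whose set of transitions is $E$. No $q\in X(s)\setminus\{q_0\}$
has an infinite run along $\rho^\omega$, since otherwise a computation of $T$
would violate $P$. By K\"onig's lemma, there is an $r$ such that no such $q$
has a run along $\rho^r$.

A run that has left $q_0$ never returns to it. Hence every execution of $A$
that traverses $h(\rho)^r$ infinitely often satisfies $P$. A random walk in $F$
does so almost surely. By Lemma~\ref{lem:tame}, no execution $\sigma$ with
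$\Inf(\sigma)=F$ violates $P$.
\end{proof}

\subsection{Arbitrary tame properties}

In general we shrink the system one state at a time. Repeated use of the
following lemma completes the proof of Theorem~\ref{th:main}(1).

\begin{lemma}\label{lem:merge}
Let $P$ be tame, and let $T$ be a Streett system that satisfies $P$ and has
more than $|\Sigma|\,2^{N+N^2 2^N}$ states. Then $T$ has a Streett abstraction
that satisfies $P$ and has one state fewer.
\end{lemma}

\begin{proof}
Let $R(s)$ be the set of all $q$ such that $(s,q)$ is reachable in $T\times D$.
As $T$ satisfies $P$, we have:
\begin{itemize}
\item[$(*)$] if a strongly connected subgraph of $T\times D$ consists of
reachable pairs, and the projection of its edges is a fair loop, then its
largest priority is even.
\end{itemize}

\emph{Step 1: merging two states.}
Let $x\neq y$ be states with $L(x)=L(y)$ and $R(x)=R(y)$. Let $g=g_{xy}$ be the
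map that identifies them, and let $T_{xy}$ be the quotient. Call a loop of
$T_{xy}$ fair if it equals $g(E)$ for some union $E$ of fair loops of $T$. Then
$T_{xy}$ is a Streett abstraction of $T$. Since $R(x)=R(y)$, its reachable
pairs are exactly the $(g(s),q)$ with $q\in R(s)$. We call $\{x,y\}$ a
\emph{conflict} if $T_{xy}$ violates $P$.

For each conflict, Lemma~\ref{lem:tame} provides a union $E_{xy}$ of fair loops
such that $g(E_{xy})$ is a loop, and a bottom component $Z_{xy}$ of
$g(E_{xy})\times D$ that consists of reachable pairs and has an odd top
priority $i$. We fix one such choice.

Both $x$ and $y$ lie on $E_{xy}$. Otherwise $g$ is injective on its states, so
$E_{xy}$ is itself a fair loop and $Z_{xy}$ contradicts $(*)$. Put
$Y=\{q:(g(x),q)\in Z_{xy}\}$, and call $(Y,i)$ the \emph{signature} of the
conflict. There are at most $N2^N$ signatures.

\emph{Step 2: the conflicts with a given signature $(Y,i)$ form a
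$2^N$-colourable graph.}
Take disjoint copies of the graphs $E_{xy}$, one for each conflict with this
signature. For each state $x$ that belongs to such conflicts, identify its
occurrences in the copies of those conflicts, and call the resulting vertex the
\emph{junction} $x$. No other vertices are identified. Let $U$ be the graph
obtained. It is a union of copies of fair loops. So each connected component of
$U$ is strongly connected, and its image in $T$ is a fair loop, because $T$ is
a Streett system.

Let $H\subseteq U\times D$ consist of the pairs $(s,q)$ such that $s$ is in the
copy of some $E_{xy}$ and $(g_{xy}(s),q)\in Z_{xy}$. Above a junction, all the
copies that meet there prescribe the same set $Y$. Therefore $H$ is closed. It
has a pair above every vertex of $U$, its priorities are at most $i$, and its
pairs map to reachable pairs of $T\times D$.

Above each connected component of $U$, choose one bottom component contained in
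$H$. Let $W$ be their union. By $(*)$, applied to their images in $T\times D$,
their top priorities are even. Hence the odd priority $i$ does not occur in
$W$.

Colour each junction $x$ by the nonempty set $W(x)=\{q:(x,q)\in W\}$, and every
other state of $T$ by $\emptyset$. Suppose that $W(x)=W(y)$ for a conflict
$\{x,y\}$ with signature $(Y,i)$. Consider
\[
Z'=\{(g_{xy}(s),q) : s \text{ is in the copy of } E_{xy} \text{ and }
(s,q)\in W\}.
\]
This is a nonempty subset of $Z_{xy}$. It is closed in
$g_{xy}(E_{xy})\times D$, because $W$ is closed and $W(x)=W(y)$. So
$Z'=Z_{xy}$. But the priority $i$ occurs in $Z_{xy}$ and not in $W$, a
contradiction. The colouring is therefore proper.

\emph{Step 3: counting.}
Describe each state $s$ by $L(s)$, by $R(s)$, and by its colour for every
signature. There are at most $|\Sigma|\cdot2^N\cdot(2^N)^{N2^N}$ descriptions,
so two distinct states $x,y$ have the same one. By Step~2 they are not a
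conflict, and $T_{xy}$ is the required abstraction.
\end{proof}

\section{A Linear Lower Bound for the Other Properties}\label{sec:lower}

This section proves Theorem~\ref{th:main}(2). Let $G$ be a witness against $P$,
with $E,s^*,\pi,\gamma,u$ as in Lemma~\ref{lem:witness}. We build a ladder that
can be climbed only by traversing $u$. A small abstraction will make it
possible to climb it, and to use all the transitions of one of its loops, while
reading only $\gamma$.

\subsection{The systems $T_n$}

Put $m=|u|$ and $c=2m$. Let $f_0f_1f_2\cdots$ be the sequence of transitions of
$u^\omega$. Each $f_t$ belongs to $E$, so we can write
$\gamma=\alpha_tf_t\beta_t$. We choose this factorization to depend only on
$t\bmod m$.

\begin{definition}\nm{The system $T_n$}
For $n\geq c$, the system $T_n$ has \emph{spine states} $v_0,\dots,v_n$ and
\emph{hubs} $w_c,\dots,w_n$. The state $v_t$ is a copy of the source of $f_t$,
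and each hub is a copy of $s^*$. They are joined by the following
\emph{pieces}, whose inner states are fresh.
\begin{center}
\begin{tabular}{|l|l|l|l|l|}
\hline
Piece & From & To & Copy of & Range\\
\hline\hline
$e_t$ & $v_t$ & $v_{t+1}$ & $f_t$ & $0\le t<n$\\
$\In_t$ & $w_{t+c}$ & $v_t$ & $\gamma\alpha_t$ & $0\le t\le n-c$\\
$\Out_t$ & $v_t$ & $w_t$ & $\beta_{t-1}\gamma$ & $c\le t\le n$\\
$\Down_t$ & $w_t$ & $w_{t-1}$ & $\gamma$ & $c<t\le n$\\
\hline
\end{tabular}
\end{center}
A copy of $\pi$ leads from a fresh initial state to $w_n$. Copies keep their
labels, action names are arbitrary, and all loops are fair.
\end{definition}

The system has $\Theta(n)$ states, each with at most two outgoing transitions.

\begin{lemma}\label{lem:correct}
$T_n$ satisfies $P$.
\end{lemma}

\begin{proof}
Every execution of $T_n$ projects to an execution of $G$ with the same word,
and visits hubs infinitely often. Between two consecutive visits, there are two
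possibilities. It may follow some $\Down_t$, and the index of the hub drops by
one. Or it follows some $\In_t$, then $r\geq0$ spine transitions, then
$\Out_{t+r}$, and the index changes by $r-c$.

The index cannot decrease forever, so $r\geq c=2m$ infinitely often. Any $2m$
consecutive spine transitions contain a copy of $u$.
Lemma~\ref{lem:witness}(2) applies.
\end{proof}

\subsection{Sequences with few colours}

Intervals are nonempty intervals of integers. When the integers are coloured,
$\col(I)$ denotes the number of colours that occur in $I$.

\begin{lemma}\label{lem:interval}
If $\col(J)\le|J|/(2c)$, then $J$ contains an interval $I=[a,b]$ with
$b\geq a+c$ such that
\begin{enumerate}
\item every colour of $I$ occurs both in $[a,b-c]$ and in $[a+c,b]$,
\item for every $\ell$ with $a+c\le\ell<b$, some colour occurs both in
$[a,\ell-c]$ and in $[\ell,b-1]$.
\end{enumerate}
\end{lemma}

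\begin{proof}
Call an interval $I$ \emph{crowded} if $|I|+c>2c\cdot\col(I)$. The interval $J$
is crowded. Let $I=[a,b]$ be a minimal crowded subinterval. As $\col(I)\geq1$,
we have $|I|>c$, that is, $b\geq a+c$.

Let $I'$ be $[a,b-c]$ or $[a+c,b]$. It is not crowded, so
\[
2c\cdot\col(I')\ \geq\ |I'|+c\ =\ |I|\ >\ 2c\cdot\col(I)-c .
\]
Hence $\col(I')=\col(I)$, which is~1.

Let $I_1=[a,\ell-c]$ and $I_2=[\ell,b-1]$. Neither is crowded, and
$|I_1|+|I_2|=|I|-c$. So
\[
2c\,\bigl(\col(I_1)+\col(I_2)\bigr)\ \geq\ |I_1|+|I_2|+2c\ =\ |I|+c\ >\
2c\cdot\col(I).
\]
Hence $I_1$ and $I_2$ share a colour, which is~2.
\end{proof}

\subsection{Size of the abstractions of $T_n$}

\begin{lemma}\label{lem:lower}
Let $A$ be an abstraction of $T_n$ through $h$, and suppose that $A$ satisfies
$P$. For every interval $J\subseteq[0,n]$, the states $v_t$ with $t\in J$ have
more than $|J|/c^2$ distinct images under $h$.
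\end{lemma}

\begin{proof}
Suppose not. Colour $t$ by $\chi(t)=(h(v_t),\,t\bmod m)$. Then
$\col(J)\le m|J|/c^2=|J|/(2c)$. Let $I=[a,b]$ be given by
Lemma~\ref{lem:interval}. Let $E_I$ consist of the transitions of the pieces
\[
e_t\ (a\le t<b),\qquad \In_t\ (a\le t\le b-c),\qquad
\Out_t\ (a+c\le t\le b),\qquad \Down_t\ (a+c<t\le b).
\]
These pieces contain the cycle that goes from $w_{a+c}$ to $v_a$, up the spine
to $v_b$, then to $w_b$, and down to $w_{a+c}$. Every other piece has both ends
on this cycle. So $E_I$ is a loop of $T_n$, and $h(E_I)$ is a fair loop of $A$.

A \emph{move} is a sequence $\In_{t'}\,e_t\,\Out_{t''}$ of three pieces of
$E_I$ with $\chi(t')=\chi(t)$ and $\chi(t'')=\chi(t+1)$. It need not be a path
of $T_n$. Its image, however, is a path of $A$ from $h(w_{t'+c})$ to
$h(w_{t''})$. Since $t'\equiv t\equiv t''-1\pmod m$, this path has the same
word as $\gamma\alpha_tf_t\beta_t\gamma=\gamma^3$.

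Every piece of $E_I$ other than the $\Down_t$ occurs in a move. Indeed, by
Lemma~\ref{lem:interval}(1), suitable $t'$ and $t''$ exist for every
$t\in[a,b-1]$. We may take $t'=t$ when $t\le b-c$, and $t''=t+1$ when
$t+1\geq a+c$.

Form a directed multigraph on the hubs $w_{a+c},\dots,w_b$. Its arcs are the
pieces $\Down_t$ of $E_I$ and the moves, a move being an arc from $w_{t'+c}$ to
$w_{t''}$. We claim that it is strongly connected. Every hub reaches all the
lower ones. Given $w_\ell$ with $\ell<b$, Lemma~\ref{lem:interval}(2) provides
$t'\in[a,\ell-c]$ and $t\in[\ell,b-1]$ with the same colour. We descend from
$w_\ell$ to $w_{t'+c}$ and take the move $\In_{t'}\,e_t\,\Out_{t+1}$. It ends
at the higher hub $w_{t+1}$. This proves the claim.

Take a closed walk from $w_b$ through all the arcs of the multigraph. Its image
is a closed path $\rho$ of $A$. The set of transitions of $\rho$ is exactly
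$h(E_I)$, and its word is that of a power of $\gamma$. Now follow in $A$ the
image of $\pi$, then the images of the pieces $\Down_t$ from $w_n$ to $w_b$,
and then $\rho^\omega$. This is a computation of $A$, since $h(E_I)$ is fair.
It has the same word as $\pi\gamma^\omega$, so it violates $P$, a
contradiction.
\end{proof}

Lemma~\ref{lem:correct}, and Lemma~\ref{lem:lower} with $J=[0,n]$, prove
Theorem~\ref{th:main}(2) with $\varepsilon=1/c^2$.

\section{Consequences for Partitioned Model Checking}\label{sec:parts}

A large abstraction could still be useful if it could be checked in small
parts. We now exclude this for the non-tame properties of $\Bmod$.

\begin{definition}\nm{Verification by parts}\label{def:parts}
A \emph{part} of a fair transition system $A$ is a pair $(C,C_0)$ of sets of
states with $C_0\subseteq C$. Its executions start in $C_0$ and follow
transitions of $A$ while they are in $C$. On reaching a state outside $C$, they
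repeat that state forever through a \texttt{Skip} loop.

The part \emph{satisfies} $P$ if $P$ holds on all its executions that end in a
\texttt{Skip} loop, and on all its executions $\sigma$ that stay in $C$ and for
which $\Inf(\sigma)$ is fair. A family of parts \emph{establishes} $P$ if each
of them satisfies $P$ and every state of $A$ is, in some part, reachable from
$C_0$ without leaving $C$.
\end{definition}

For instance, $C$ may range over the classes of states glued to one state of an
earlier level, with $C_0$ the states of $C$ that are initial or are entered
from outside. The definition also allows parts to overlap and to be prolonged,
provided that each state added to $C$ comes with all its outgoing transitions.

\begin{remark}
That proviso is a deliberate departure from~\cite[Definition~4.5]{CJMB}, where
a part is prolonged along fair transitions only. That prolongation is not
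sound, and~\cite[Theorem~5.2]{CJMB} fails as stated.

Take the transitions $s_0\to s_1$, $s_1\to s_2$, $s_1\to s_3$ and self-loops on
$s_2$ and $s_3$, all with different names. Let $s_0$ be initial and let
$s_1\to s_2$ be the only fair transition. Let $p$ hold only in $s_0$, and $r$
only in $s_2$. Let the system refine a copy of itself. The prolonged part of
$s_0$ has the single execution $s_0s_1s_2^\omega$, and no other part contains
$s_0$. So all parts satisfy $\Box(p\Rightarrow\Diamond r)$. Yet the computation
$s_0s_1s_3^\omega$ violates it.
\end{remark}

With Definition~\ref{def:parts}, the argument of~\cite[Theorem~4.4]{CJMB} does
give soundness under fairness.

\begin{lemma}\label{lem:sound}
If $P$ is in $\Bmod$ and a family of parts of $A$ establishes $P$, then $A$
satisfies $P$.
\end{lemma}

\begin{proof}
Suppose that a computation $\sigma$ violates $P$, and take $j$ from
Property~\ref{prop:cut}. In some part, the state at position $j$ of $\sigma$ is
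reachable from $C_0$ inside $C$. Reach it, and then follow $\sigma$. We either
stay in $C$, with the fair loop $\Inf(\sigma)$, or end in a \texttt{Skip} loop
at a position $i>j$. In both cases the part violates $P$, by
Property~\ref{prop:cut}.
\end{proof}

\begin{theorem}\label{th:parts}
Let the complement of $P$ have a $k$-state automaton in $\Bmod$.
\begin{enumerate}
\item If $P$ is tame, every fair transition system that satisfies $P$ has a
Streett abstraction on which $P$ is established by one part with
$|C|\le|\Sigma|\,2^{k-1}$.
\item If $P$ is not tame, then on every abstraction of $T_n$, every family of
parts that establishes $P$ contains a part with $|C|\geq n/c^2-O(1)$. The
constants depend only on $P$ and on the chosen witness.
\end{enumerate}
\end{theorem}

\begin{proof}
For~1, take the whole abstraction of Lemma~\ref{lem:bmod} as the only part.

For~2, let $A$ be the abstraction and $h$ its map. By Lemma~\ref{lem:sound},
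$A$ satisfies $P$. Let $\lambda$ be the word of $\pi\gamma^\omega$, and take
$j$ from Property~\ref{prop:cut}. Fix $d\geq0$ with $|\pi|+d|\gamma|\geq j$,
and assume $n\geq c+d$.

For $0\le t\le n-c-d$, let $\rho_t$ be the path of $T_n$ that follows $\pi$,
descends from $w_n$ to $w_{t+c}$, and follows $\In_t$ to $v_t$. Its word is a
prefix of $\lambda$. Each $\rho_t$ contains at least $d$ pieces $\Down$, so all
these paths have the same state $s$ at position $j$.

Choose a part $(C,C_0)$ in which $h(s)$ is reachable from $C_0$ inside $C$.
Suppose that $h(\rho_t)$ is outside $C$ at some position $i>j$, and take the
first such $i$. Then the part has an execution with a word
$z\lambda_j\cdots\lambda_i\lambda_i^\omega$, which violates $P$. This is
impossible, so $h(v_t)\in C$ for all $t\in[0,n-c-d]$. Lemma~\ref{lem:lower}
gives $|C|>(n-c-d+1)/c^2$.
\end{proof}

\section{Examples}\label{sec:ex}

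\subsection{Tame properties}

Safety properties are tame, since a bad prefix has positive probability. The
property $\Box(p\Rightarrow\Diamond r)$ is tame too. A transition-fair
violation has a prefix that leaves a request pending and ends in a set of
states that cannot be left and in which $r$ never holds. Every continuation of
that prefix is a violation.

A conjunction of tame properties is tame, directly from the definition. So
$\Box(p\Rightarrow q\,\mathcal U\,r)$ is tame, being the conjunction of a
safety property and of $\Box(p\Rightarrow\Diamond r)$. This covers the patterns
of $\Bmod$ listed in~\cite{CJMB}, and the six properties checked there on the
protocol T=1.

The bound of Lemma~\ref{lem:bmod} is optimal up to the factor $|\Sigma|$.
Consider $\bigwedge_{i=1}^{k-1}\Box(p_i\Rightarrow\Diamond r_i)$ over the
$2k-1$ letters $\mathit{idle},p_i,r_i$. It is tame, and its complement has a
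$k$-state automaton in $\Bmod$. For each $X\subseteq\{1,\dots,k-1\}$, take a
separate path from an initial state. It spells the $p_i$ with $i\in X$, passes
through an idle state $s_X$, spells the $r_i$ with $i\in X$, and ends in an
idle self-loop. This system satisfies the property without fairness. Suppose
that $h(s_X)=h(s_Y)$ with $X\not\subseteq Y$. Then the first half of the path
of $X$, followed by the second half of the path of $Y$, maps to a violating
computation. So $2^{k-1}$ abstract states are needed.

\begin{remark}
The upper bounds need more general fairness than that of~\cite{CJMB}. Take
$\Box\Diamond p$, a cycle of $n$ states of which exactly one satisfies $p$, and
a single action name. By the determinism condition~(c)
of~\cite[Definition~2.8]{CJMB}, a fair abstract transition is the only
transition out of its source. So every abstract execution is a computation.
Merging two states where $p$ fails creates a cycle that avoids $p$, hence $n$
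states are needed. The lower bounds of Theorems~\ref{th:main}
and~\ref{th:parts} hold when all such restrictions are lifted.
\end{remark}

\subsection{A property of $\Bmod$ that is not tame}

Let $\Sigma=\{\mathit{idle},\mathit{begin},\mathit{abort},\mathit{commit}\}$.
The property $P_{\mathit{tr}}$ says that infinitely often a transaction begins
and then commits without being aborted. It is next-free, hence
stutter-invariant.

Its complement is recognized by an automaton of $\Bmod$ with three states. The
initial state $q_0$ loops on every letter, and $q_1,q_2$ are accepting. Both
$q_0$ and $q_1$ go to $q_2$ on $\mathit{begin}$, and to $q_1$ on the other
letters. The state $q_2$ loops on $\mathit{begin}$ and $\mathit{idle}$, goes to
$q_1$ on $\mathit{abort}$, and cannot read $\mathit{commit}$.

Let $G$ have one state per letter. The state $\mathit{idle}$ is initial and is
joined in both directions to each of the other three. A random execution almost
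surely contains
$\mathit{begin}\cdot\mathit{idle}\cdot\mathit{commit}$ infinitely often. The
execution
\[
(\mathit{idle}\cdot\mathit{begin}\cdot\mathit{idle}\cdot\mathit{abort}\cdot
\mathit{idle}\cdot\mathit{commit})^\omega
\]
is transition-fair and violates $P_{\mathit{tr}}$. So $G$ is a witness.

We may take for $u$ the closed path
$\mathit{idle}\cdot\mathit{begin}\cdot\mathit{idle}\cdot\mathit{commit}\cdot
\mathit{idle}$, so that $c=8$. Every abstraction of $T_n$ that satisfies
$P_{\mathit{tr}}$ then has more than $n/64$ states. Every family of parts that
establishes it has a part with at least $n/64-O(1)$ states. By
Remark~\ref{rem:hide}, hiding actions does not change these bounds.

It is essential that the concrete system is fixed. Add one Boolean history
variable that records whether a transaction is open. Then any system satisfying
$P_{\mathit{tr}}$ has an abstraction with at most eight states that satisfies
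it. This abstraction keeps the letter and the new variable, and its fair loops
are those that commit an open transaction.

\section{Conclusion and Future Works}\label{sec:concl}

For finite Streett systems and label-preserving gluing functions, the
worst-case number of states of the best abstract level is either bounded or
linear. It is bounded exactly for the properties on which transition fairness
is as strong as probabilistic fairness, and this criterion is decidable.
Streett constraints achieve the bounded case. In the linear case, Muller
fairness does not help, and neither does partitioning for properties of
$\Bmod$.

Our bounds concern the system or part that is model checked. They do not count
the cost of finding an abstraction or of checking the refinement. We also leave
open the best constant in Theorem~\ref{th:main}(1) outside $\Bmod$, and the
exact complexity of deciding whether a PLTL formula is tame.

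\end{document}
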